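# Asymptotic posterior normality for multiparameter problems from one pointwise inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng and Tsai (2008) used Stein's identity to prove asymptotic posterior normality for multiparameter stochastic processes. We give a short, self-contained proof of their main theorem. Taylor's formula and the bound $|\tanh x|\le|x|$ yield one inequality between the unnormalized posterior density and the normal density, valid on the whole space. Integrating it gives the theorem. We keep their conditions on information growth and information continuity, and the moment bound contained in their tail condition. Their gradient condition and uniform integrability condition are not needed. The prior need only be bounded, and continuous and positive at the true parameter. The convergence holds in total variation, in probability.

*Keywords:* Bernstein–von Mises theorem; Laplace approximation; Observed information; Stochastic processes; Total variation

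## 1. Introduction

That posterior distributions are nearly normal in large samples has been known since Laplace. Rigorous versions were given for independent observations by Le Cam (1953), Walker (1969) and Johnson (1970), and for stochastic processes by Heyde and Johnstone (1979), Chen (1985), Sweeting and Adekola (1987) and Sweeting (1992). The hypotheses are typically of three kinds: the observed information grows, it varies little near the maximum likelihood estimator (MLE), and the likelihood is small elsewhere. The usual proof follows the same division. It cuts the posterior integral into regions, passes to the limit in the central region, and estimates the remaining pieces separately.

Weng (2003) and Weng and Tsai (2008), hereafter WT, took another route, based on a version of Stein's identity due to Woodroofe (1989). The main result of WT, their Theorem 4.1, allows the information about different parameters to grow at unrelated rates. Its proof requires bounds on the solution of Stein's equation, bounds on the normalizing constant, and estimates of three error terms.

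The purpose of this paper is to prove that theorem more simply. Let $q_t$ be a suitable multiple of the posterior density of the standardized parameter, and let $\phi$ be the standard normal density. We show that

$$|q_t(z)-\phi(z)|\le\delta_t(1+\|z\|)\{q_t(z)+\phi(z)\}\qquad\text{for all }z,$$

where $\delta_t$ is explicit. It tends to zero in probability under WT's two information conditions, provided the prior is continuous and positive at the true parameter. For a bounded prior, their tail condition bounds the first moment of $q_t$, so one integration finishes the proof.

Section 2 sets up the model and Section 3 proves the inequality. Section 4 deduces the main theorem and then treats WT's two extensions to more general priors together. Section 5 compares the argument with earlier ones, and Section 6 gives two examples.

## 2. The model

Let the data $X_t$ have density $p_\theta^t$, where $t$ is discrete or continuous and $\theta$ ranges over an open set $\Theta\subset\mathbb R^k$. The loglikelihood $\ell_t(\theta)=\log p^t_\theta(X_t)$ is assumed twice continuously differentiable. Let $\hat\theta_t$ be a measurable version of the MLE, and put

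$$D_t=\{\nabla\ell_t(\hat\theta_t)=0,\ -\nabla^2\ell_t(\hat\theta_t)\text{ is positive definite}\}.$$

On $D_t$, choose a square matrix $B_t$ with $B_t'B_t=-\nabla^2\ell_t(\hat\theta_t)$, and write

$$Z_t=z_t(\theta)=B_t(\theta-\hat\theta_t),\qquad \theta_t(z)=\hat\theta_t+B_t^{-1}z.$$

Off $D_t$, all quantities may be defined in any measurable way.

The true parameter is $\theta_0\in\Theta$. The prior density $\xi$ is taken to be zero outside $\Theta$, and $E_\xi^t$ denotes posterior expectation. Let $\Phi$ be the standard $k$-variate normal distribution, with density $\phi$, and let $\Phi h=\int h\,d\Phi$. Matrix norms are spectral norms. The symbols $\xrightarrow{p}$ and $O_p$ refer to $P_{\theta_0}$ as $t\to\infty$.

Define

$$L_t(z)=\exp\{\ell_t(\theta_t(z))-\ell_t(\hat\theta_t)\}$$

when $\theta_t(z)\in\Theta$, and $L_t(z)=0$ otherwise. If $\xi(\theta_0)>0$, the posterior density of $Z_t$ is $\zeta_t=q_t/\int q_t$, where

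$$q_t(z)=(2\pi)^{-k/2}\,\frac{\xi(\theta_t(z))}{\xi(\theta_0)}\,L_t(z). \tag{1}$$

Our goal is to show that

$$\sup_{|h|\le1}\big|E_\xi^t[h(Z_t)]-\Phi h\big|=\int|\zeta_t-\phi|\ \xrightarrow{p}\ 0, \tag{2}$$

the supremum being over measurable $h$.

## 3. Preliminary results

Nothing in this section is asymptotic. Fix $t$, data in $D_t$, a number $b_t>0$, and a prior with $\xi(\theta_0)>0$. Put

$$\varepsilon_t=\sup\big\{\|I_k+(B_t')^{-1}\nabla^2\ell_t(\theta)B_t^{-1}\|:\ \theta\in\Theta,\ \|z_t(\theta)\|\le b_t\big\},$$

$$s_t=\big(\|\hat\theta_t-\theta_0\|+\|B_t^{-1}\|\big)^{1/2},\qquad 
\omega(s)=\sup_{\|\theta-\theta_0\|\le s}\Big|\log\frac{\xi(\theta)}{\xi(\theta_0)}\Big|,$$

with $|\log 0|=\infty$. Finally, let

$$\delta_t=\max\{\varepsilon_t^{1/2},\ b_t^{-1},\ s_t,\ \omega(s_t)\}.$$

**Lemma 3.1.** *For every $z\in\mathbb R^k$,*

$$|q_t(z)-\phi(z)|\le\delta_t(1+\|z\|)\{q_t(z)+\phi(z)\}. \tag{3}$$

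**Proof.** Let $d=\delta_t(1+\|z\|)$. There is nothing to prove if $d\ge1$, so suppose $d<1$. Then $\|z\|<b_t$, and for $0\le\tau\le1$,

$$\|\theta_t(\tau z)-\theta_0\|\le s_t^2(1+\|z\|)\le s_t.$$

Since $\omega(s_t)<\infty$, the prior is positive at all these points, so they lie in $\Theta$. Apply Taylor's formula to $\tau\mapsto\ell_t(\theta_t(\tau z))$, whose derivative vanishes at $0$. For some $\tau\in(0,1)$,

$$v:=\log\frac{q_t(z)}{\phi(z)}=\log\frac{\xi(\theta_t(z))}{\xi(\theta_0)}+\frac12z'\big[I_k+(B_t')^{-1}\nabla^2\ell_t(\theta_t(\tau z))B_t^{-1}\big]z.$$

Hence $|v|\le\omega(s_t)+\varepsilon_t\|z\|^2/2\le d+d^2/2\le2d$, and

$$\frac{|q_t(z)-\phi(z)|}{q_t(z)+\phi(z)}=\frac{|e^v-1|}{e^v+1}=\Big|\tanh\frac v2\Big|\le d.\qquad\square$$

**Proposition 3.1.** *If $W_t=\int(1+\|z\|)q_t(z)\,dz$ is finite, then*

$$\frac12\int|\zeta_t-\phi|\ \le\ \int|q_t-\phi|\ \le\ \delta_t\,(W_t+1+\sqrt k). \tag{4}$$

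*The first inequality requires only that $q_t$ be integrable.*

**Proof.** We have $\int|\zeta_t-q_t|=|1-\int q_t|\le\int|q_t-\phi|$, so the first inequality follows from the triangle inequality. For the second, integrate (3) and use $\int\|z\|\phi(z)\,dz\le\sqrt k$. $\square$

## 4. Main results

We first recall the hypotheses of WT. On the prior they assume:

- **(P1)** $\xi$ is continuously differentiable on $\mathbb R^k$.
- **(P2)** The support $\Theta_\xi$ of $\xi$ is compact.
- **(P3)** $\xi$ is bounded away from zero on a ball centered at $\theta_0$.

On the likelihood they assume:

- **(L1)** $P_{\theta_0}(D_t)\to1$, $\|B_t^{-1}\|\xrightarrow{p}0$ and $\hat\theta_t\xrightarrow{p}\theta_0$.
- **(L2)** $\varepsilon_t\xrightarrow{p}0$ for some positive constants $b_t\uparrow\infty$.
- **(L3)(i)** Let $u_t(\theta)=\ell_t(\theta)-\ell_t(\hat\theta_t)+\|z_t(\theta)\|^2/2$. For some $r\ge1$ and $c\ge0$, the bound $\|(B_t')^{-1}\nabla u_t(\theta)\|\le c\|z_t(\theta)\|^r$ holds whenever $\theta\in\Theta_\xi$ and $\|z_t(\theta)\|>b_t$.
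- **(L3)(ii)** For some $g\ge0$, with probability tending to one, $\ell_t(\hat\theta_t)-\ell_t(\theta)\ge g(t,\theta)$ throughout $\Theta_\xi$. The functions
$$m_t(\theta)=|\det B_t|\,\|z_t(\theta)\|^re^{-g(t,\theta)}$$
are uniformly integrable in $t$, and their integrals over $\Theta_\xi$ are bounded in $t$.

WT's form of (L2) lets each entry of the Hessian be evaluated at a different point of the region, so it implies the form given here. Their Theorem 4.1 states that, under all these conditions, $E_\xi^t[h(Z_t)]\xrightarrow{p}\Phi h$ for each bounded measurable $h$.

We retain only the following part of (L3), in which $g$ may depend on the data.

- **(L3\*)** For some $r\ge1$ and measurable $g\ge0$, with probability tending to one, $\ell_t(\hat\theta_t)-\ell_t(\theta)\ge g(t,\theta)$ throughout $\{\xi>0\}$. Moreover, $M_t=\int_{\{\xi>0\}}m_t(\theta)\,d\theta=O_p(1)$.

**Theorem 4.1.** *Suppose that $\xi$ is bounded, that it is continuous and positive at $\theta_0$, and that* (L1), (L2) *and* (L3\*) *hold. Then $\int|q_t-\phi|\xrightarrow{p}0$, and* (2) *holds.*

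**Proof.** By the assumption at $\theta_0$, $\omega(s)\to0$ as $s\to0$. Thus (L1) and (L2) give $\delta_t\xrightarrow{p}0$. Since $g\ge0$ and $r\ge1$,

$$(1+\|z\|)e^{-g}\le2\cdot1_{\{\|z\|\le1\}}+2\|z\|^re^{-g}.$$

Let $V_k$ be the volume of the unit ball. By (1), (L3\*) and the change of variables $dz=|\det B_t|\,d\theta$, with probability tending to one,

$$W_t\le\frac{2\sup\xi}{(2\pi)^{k/2}\xi(\theta_0)}\,(V_k+M_t).$$

So $W_t=O_p(1)$, and both assertions follow from (4). $\square$

Conditions (P1)–(P3) make $\xi$ bounded, continuous, and positive at $\theta_0$, and (L3)(ii) implies (L3\*). **Theorem 4.1 therefore contains Theorem 4.1 of WT.**

It also covers their variant (L3)(ii′), in which $g(t,\theta)=g^*(z_t(\theta))$ for a function $g^*\ge0$ with $\int\|z\|^re^{-g^*(z)}dz<\infty$. Note too that (L3\*) and the boundedness of $\xi$ were used only to obtain $W_t=O_p(1)$. They may be omitted whenever that bound is known directly.

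WT's Theorems 4.2 and 4.3 concern priors that can be approximated by smooth ones. Because $\xi(\theta_0)q_t$ is linear in $\xi$, one triangle inequality handles both.

**Theorem 4.2.** *Suppose that* (L1) *and* (L2) *hold and that $\int L_t=O_p(1)$. Let $\xi$ be a prior. Suppose there are priors $\xi_n$ and measurable sets $A_n\subset\Theta$ containing $\theta_0$ such that:*

(i) *each $\xi_n$ satisfies the hypotheses of Theorem 4.1, and $\inf_n\xi_n(\theta_0)>0$;*

(ii) *$a_n=\sup_{A_n}|\xi_n-\xi|\to0$, and $\xi_n\le\xi$ on $\Theta\setminus A_n$;*

(iii) *$\lim_n\limsup_tP_{\theta_0}(T_{n,t}>\eta)=0$ for every $\eta>0$, where*

$$T_{n,t}=|\det B_t|\int_{\Theta\setminus A_n}\xi(\theta)e^{\ell_t(\theta)-\ell_t(\hat\theta_t)}\,d\theta.$$

*Then* (2) *holds.*

**Proof.** Write $c=\xi(\theta_0)$ and $c_n=\xi_n(\theta_0)$. Then $|c_n-c|\le a_n$, so $c>0$ by (i). Let $q_{n,t}$ be the function (1) for the prior $\xi_n$. We have

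$$c(q_t-\phi)=(cq_t-c_nq_{n,t})+c_n(q_{n,t}-\phi)+(c_n-c)\phi.$$

By (ii), $|\xi-\xi_n|$ is at most $a_n$ on $A_n$ and at most $\xi$ elsewhere. Therefore

$$c\int|q_t-\phi|\le a_n\int L_t+T_{n,t}+c_n\int|q_{n,t}-\phi|+a_n.$$

For fixed $n$, the third term tends to zero in probability by Theorem 4.1. So, for $\eta>0$ and all $n$ with $a_n\le\eta$,

$$\limsup_tP_{\theta_0}\Big(c\int|q_t-\phi|>4\eta\Big)\le\limsup_tP_{\theta_0}\Big(a_n\int L_t>\eta\Big)+\limsup_tP_{\theta_0}(T_{n,t}>\eta).$$

The right side tends to zero as $n\to\infty$. The first inequality in (4) now gives (2). $\square$

Taking $A_n=\Theta$ gives WT's Theorem 4.2.

In their Theorem 4.3, the sets $\Theta\setminus A_n$ decrease and have Lebesgue measure tending to zero. The functions $|\det B_t|\,\xi e^{-g}$ are assumed uniformly integrable on $\Theta\setminus A_{n_0}$ for some $n_0$. We read this hypothesis as their proof uses it: with probability tending to one, $g$ is a lower bound for $\ell_t(\hat\theta_t)-\ell_t(\theta)$ on that set, wherever $\xi>0$. On this event, for $n\ge n_0$,

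$$T_{n,t}\le\int_{\Theta\setminus A_n}|\det B_t|\,\xi e^{-g}\,d\theta,$$

and uniform integrability gives (iii). Their remaining hypotheses give (i), (ii) and $\int L_t=O_p(1)$ directly.

## 5. Comparison with earlier work

**The Stein approach.** WT express the error through the gradient of $\log(q_t/\phi)$. This is why they need a differentiable prior and condition (L3)(i). Lemma 3.1 uses only the values of $\log(q_t/\phi)$, and uses them only where they are small. Stein's identity, the bounds on its solution, the separate bounds on the normalizing constant, and the three error estimates are all replaced by (3) and (4). For a recent use of Stein's method in semiparametric problems, see Rosa (2026).

Dropping uniform integrability also removes an ambiguity in (L3)(ii). The set $\{\theta:\|z_t(\theta)\|\le1\}$ has Lebesgue measure $V_k/|\det B_t|\xrightarrow{p}0$. Yet, with probability tending to one, the integral of $m_t$ over it is at least $\int_{\|z\|\le1}\|z\|^rL_t(z)\,dz$, which has a positive limit by (L1), (L2) and Taylor's formula. The clause therefore cannot refer literally to Lebesgue measure in $\theta$, and WT use it as a tail condition in $z$. Theorem 4.1 holds however the clause is read.

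**The Taylor approach.** Our proof belongs to Laplace's tradition. The closest earlier setting is that of Sweeting (1992). As summarized by WT, he uses similar information conditions on shrinking neighborhoods, with a separate condition on the integral over their complements.

The short direct proofs known to us involve a limiting argument, or separate estimates on regions, that is absent here:

- Miller (2021) uses a generalized dominated convergence theorem, with normalization by $\sqrt n$.
- Kleijn and van der Vaart (2012) compare the two distributions conditioned on fixed balls, and then let the radius grow.
- Helin and Kretschmann (2022) and Katsevich and Spokoiny (2025) obtain nonasymptotic bounds by estimating a local term and tail terms separately.

The proof of Theorem 4.1 has no separate tail estimate, Gaussian majorant, convergence theorem for integrals, subsequence argument or iterated limit. The reason is that the error is measured relative to $q_t+\phi$. This relative error never exceeds one, so a linear bound on it, proved near the origin, extends to the whole space at no cost. The weight $1+\|z\|$ then does the work of Markov's inequality. We know of no simpler proof of WT's theorem.

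The individual ingredients are not new. The normalization step in (4) is standard and appears, for example, as Proposition 3.6 of Helin and Kretschmann (2022). Bounding a difference of densities through the difference of their logarithms is routine in the study of posterior stability (Sprungk, 2020). Cohen and Fausti (2023) bound total variation by a hyperbolic tangent when the log density ratio is bounded. Our contribution is the global weighted inequality (3), and the observation that WT's tail condition supplies the moment needed to integrate it. We do not claim that the rate in (4) is sharp.

## 6. Examples

### 6.1. A bivariate normal model

Consider the model in Section 6.1 of WT. The variables $X_{n1},X_{n2}$, $n\le t$, are independent and normal with unit variance and means $\theta_1n^{-1/2}$ and $\theta_2n^{-1/4}e^{\sqrt n/2}$. Here $B_t=\operatorname{diag}(\beta_{t1},\beta_{t2})$, where

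$$\beta_{t1}^2=\sum_{n\le t}n^{-1},\qquad\beta_{t2}^2=\sum_{n\le t}n^{-1/2}e^{\sqrt n}.$$

Since $\hat\theta_{ti}\sim N(\theta_{0i},\beta_{ti}^{-2})$, condition (L1) holds. The loglikelihood is quadratic, so $\varepsilon_t=0$.

Let $\xi(\theta)=\xi^{(1)}(\theta_1)\xi^{(2)}(\theta_2)$, where each density $\xi^{(i)}$ is continuous and positive at $\theta_{0i}$ but may be unbounded. With $\phi_1$ the univariate standard normal density, $W_t\le J_1J_2$, where

$$J_i=\frac1{\xi^{(i)}(\theta_{0i})}\int(1+|y|)\phi_1(y)\,\xi^{(i)}(\hat\theta_{ti}+y/\beta_{ti})\,dy.$$

Choose $\rho>0$ so that $\xi^{(i)}\le2\xi^{(i)}(\theta_{0i})$ within distance $2\rho$ of $\theta_{0i}$. When $|\hat\theta_{ti}-\theta_{0i}|\le\rho$,

$$J_i\le4+\frac{\beta_{ti}}{\xi^{(i)}(\theta_{0i})}\sup_{|y|>\rho\beta_{ti}}(1+|y|)\phi_1(y),$$

and the last term tends to zero. Thus $W_t=O_p(1)$, and (2) follows from (4). This covers independent gamma priors of any shape when both $\theta_{0i}>0$, without an approximating sequence.

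### 6.2. A Poisson model in which (L3)(i) fails

Let $X_t$ be Poisson with mean $te^{t\theta}$, where $\Theta=\mathbb R$ and $\theta_0=0$. Then $X_t/t\xrightarrow{p}1$. When $X_t\ge1$,

$$\hat\theta_t=t^{-1}\log(X_t/t),\qquad B_t=t\sqrt{X_t},\qquad \log L_t(z)=-X_t(e^y-1-y),$$

where $y=z/\sqrt{X_t}$. So (L1) holds. Since $\varepsilon_t=\exp(b_t/\sqrt{X_t})-1$, condition (L2) holds exactly when $b_t=o(\sqrt t)$.

We also have $e^y-1-y\ge y^2/(2+|y|)$. This is clear for $y\ge0$, and for $y<0$ it is equivalent to $\tanh(|y|/2)\le|y|/2$. Hence (L3\*) holds with $r=1$ and $g=z^2/(2+|z|)$. Theorem 4.1 therefore applies to every bounded prior that is continuous and positive at $0$.

Now fix $\theta>0$ with $\xi(\theta)>0$. Then $y-t\theta\xrightarrow{p}0$, so $z_t(\theta)$ is of order $t^{3/2}$ and exceeds $b_t$ with probability tending to one. But

$$|B_t^{-1}u_t'(\theta)|=\sqrt{X_t}\,(e^y-1-y)$$

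grows exponentially in $t$. Thus (L3)(i) fails for every $r$ and $c$, even when the prior satisfies (P1)–(P3).
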